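# Attention Mechanism, Convex Classes, and the Exact Cost of Value Reassignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many keys one softmax attention head needs in order to assign prescribed values to $k$ disjoint convex sets. Liu, Hu, Song and Liu showed that $k$ keys suffice when the sets are the cells of a max-affine partition. For general convex sets, we prove that the worst-case answer is exactly $2^{k-1}$. The lower bound holds on a bounded domain and at constant error, for every linear preprocessing layer, every head dimension and weights of any size. It rests on a reduction from limits of attention heads to parity decision trees. We also determine the effect of a margin. For affine scores and sets at distance $\gamma\le k^{-10}$, the logarithm of the optimal number of keys has order $\min\{k,\ \log\frac1\gamma+\sqrt k\log\log\frac1\gamma\}$.

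## 1 Introduction

We find the exact cost of extending value reassignment by attention from max-affine cells to arbitrary disjoint convex sets. The number of keys rises from $k$ to $2^{k-1}$, and neither quadratic scores nor unbounded weights save a single key.

Liu, Hu, Song and Liu [1] prove that one attention head, preceded by a linear layer, is a universal approximator. Their mechanism has two stages: the scores select a cell of a max-affine partition, and the values attach an output to that cell. Its cost is linear in the number of regions. A max-affine partition with $k$ cells takes $k$ keys [1, Propositions 3.2 and 3.3]. A Lipschitz function on a domain covered by $N_x$ small balls takes a number of tokens proportional to $N_x$ [1, Theorem 5.1].

Cells and balls are convex, so one may hope that convexity is all the mechanism needs. If so, a large convex region on which the target is constant would cost one key, however many balls it takes to cover it. We test this on the simplest targets: functions that are constant on each of $k$ pairwise linearly separable classes. The setting is as follows.

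1. Each output token is read from one softmax, as in every construction of [1]. Corollary 4.2 treats several.
2. The linear layer is an arbitrary affine map, and the dimensions and weights are unrestricted.
3. The head need only be accurate to within $1/4$, and only on the classes.

**Contributions.**

- **Attention as a parity decision tree.** Every bounded limit of heads with $N$ keys assigns analytic functions to at most $N$ regions. On suitable inputs, the region is selected by a parity decision tree with at most $N$ leaves.
- **The exact number of keys.** For $k$ convex classes, $2^{k-1}$ keys suffice and can be necessary. This remains true for polynomial scores and values of any fixed degree.
- **The dependence on the margin.** For affine scores we give bounds that match up to a constant factor in the exponent. At margin $k^{-10}$, the answer is $2^{\Theta(k)}$ with bounded values and $(\log k)^{\Theta(\sqrt k)}$ with unrestricted values.

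**Organization.** Section 2 defines the model and the hard classes. Section 3 develops the reduction to decision trees. Section 4 gives the exact count, and Section 5 treats margins. Full proofs are in the appendix.

### Related Work

**Approximation by attention.** Attention-only universality is proved in [1, 2]. Later work studies attention through partitions of unity [3], maxout networks [4] and tropical geometry [5], and gives upper and lower bounds for Hölder classes [6]. Other lower bounds concern the rank [7] or the number [8] of heads.

**Lower bounds on the number of keys.** The closest result is due to Usami, Hara, Tsuboi and Matsuda [9]. They show that a sum of $d$ coordinate sigmoids needs exactly $2^d$ keys in one head with affine scores and constant values. They require exact equality on an open set or uniform approximation on all of $\mathbb R^d$, and they note that this gives no approximation bound on a bounded domain. Their proof counts the $2^d$ convex pieces of the target at infinity. Our target has only $k$ convex pieces. Our bound holds at constant error on a bounded domain, and it allows queries, keys and values all to depend on the input.

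**Pairwise separability and query complexity.** Pairwise linear separability is known to be weaker than separability by one maximum of affine functions; see [10]. Our upper bound in Theorem 4.1 unfolds the elimination procedure of [11]. The hard classes are a real version of the SINK function of Chattopadhyay, Mande and Sherif [12], and Proposition 3.3 builds on their analysis of its affine subspaces. Exponential size bounds for algebraic decision trees computing a maximum appear in [13]. They do not apply to attention, which selects the maximum of $k$ numbers with $k$ keys. Rank arguments for nearest-neighbor representations appear in [14]. Other borrowed tools are credited where they are used.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and $e_i$ for the $i$-th coordinate vector. Logarithms are natural unless marked otherwise. In estimates, $c$ and $C$ denote positive absolute constants that may change between lines.

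**Attention layers.** The network of [1] first applies a layer $Y=\mathrm{Linear}(Z)$, which can be any affine map from $\mathbb R^{d\times n}$ to sequences of $N$ tokens. It then returns
$$W_VY\,\mathrm{Softmax}\big((W_KY)^\top W_QY\big)W_O.$$
We flatten $Z$ to $x\in\mathbb R^m$, where $m=dn$, and study one output column.

**Definition 2.1 (Head).** A *head with $N$ keys and degree $D$* is a map
$$F(x)=\frac{\sum_{j=1}^N v_j(x)e^{s_j(x)}}{\sum_{j=1}^N e^{s_j(x)}},$$
where the scores $s_j:\mathbb R^m\to\mathbb R$ and values $v_j:\mathbb R^m\to\mathbb R^{d_{\rm out}}$ are polynomials of degree at most $D$. The head is *affine* if $D=1$.

If a column of $W_O$ has one nonzero entry, the corresponding output is a head of degree 2, whatever the head dimension. The same holds for cross-attention. All constructions in [1] have this form, with affine scores. Conversely, every affine head arises in this way. Take $(s_j(x),1,v_j(x))$ as the $j$-th token, and let $W_K$, $W_Q$ and $W_V$ read its three parts.

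**Definition 2.2 (Key Complexity).** A *$(k,\gamma)$-instance* consists of convex sets $C_1,\dots,C_k$ in the Euclidean unit ball of some $\mathbb R^m$, at pairwise distance at least $\gamma$, and labels $f_i\in[0,1]^{d_{\rm out}}$ for some $d_{\rm out}$. A head *solves* it if $\|F(x)-f_i\|_\infty\le1/4$ for all $i$ and all $x\in C_i$. Let $N_D(k,\gamma)$ be the least $N$ such that every $(k,\gamma)$-instance is solved by a head of degree $D$ with at most $N$ keys.

**Definition 2.3 (Condorcet Classes).** Let $E$ be the edge set of the complete graph on $[k]$, and let $Q=[-1,1]^E$. Write the coordinates as $x_{ij}$ for $i<j$, and set $x_{ji}=-x_{ij}$. For $\mu\ge0$, define
$$C_i(\mu)=\{x\in Q:\ x_{ij}\ge\mu\text{ for all }j\ne i\}.$$

One may read $x_{ij}$ as the margin by which candidate $i$ beats candidate $j$. Then $C_i(\mu)$ is the box on which $i$ beats everyone by at least $\mu$. For $\gamma\le1/k$, the boxes $k^{-1}C_i(k\gamma)$, with any labels, form a $(k,\gamma)$-instance.

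## 3 Attention as a Parity Decision Tree

### 3.1 Limits of Heads Are Value Reassignments

The constructions of [1] obtain a value reassignment by sending the scale of the scores to infinity. We first prove a converse. It allows the weights to diverge at different rates and large values to cancel. Here $\|p\|$ is the Euclidean norm of the coefficients of a polynomial $p$.

**Proposition 3.1 (Structure of Limits).** Let $F_\nu$ be a sequence of heads with $N$ keys and degree $D$. Along a subsequence, there are an integer $N'\le N$, polynomials $u_{a,\nu}$ of degree at most $D$, and real-analytic maps $G_a$ on $\mathbb R^m$, for $a\in[N']$, with the following properties.

1. For $a\ne b$, the polynomial $(u_{a,\nu}-u_{b,\nu})/\|u_{a,\nu}-u_{b,\nu}\|$ converges to some $p_{ab}\ne0$.
2. For almost every $x$, there is a unique $a$ with $p_{ab}(x)>0$ for all $b\ne a$. If $F_\nu(x)$ is bounded, then $F_\nu(x)\to G_a(x)$ for this $a$.

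*Proof Sketch.* Group the keys whose scores stay within bounded distance, up to constants. Different groups have different orders of magnitude at almost every point, so cancellation occurs only within a group. A Noetherian argument shows that each group has an analytic limit. Appendix A.1 gives the details.

### 3.2 The Largest Score Is Selected by Parities

A *parity decision tree* on $\sigma\in\{\pm1\}^E$ is a binary tree whose internal nodes query products $\prod_{e\in T}\sigma_e$ with $T\subseteq E$. For $t\in(0,\infty)^E$, write $\sigma t=(\sigma_et_e)_{e\in E}$. A polynomial is *dominated at $t$* if, at $t$, the absolute value of one of its terms is more than twice the sum of the absolute values of the others.

**Proposition 3.2 (Scores as a Tree).** Let $u_1,\dots,u_N$ be polynomials whose pairwise differences are dominated at $t$. Then a parity decision tree with at most $N$ leaves computes $\sigma\mapsto\arg\max_a u_a(\sigma t)$.

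*Proof Sketch.* Query the sign of the monomial on which the scores differ most. The two answers leave disjoint sets of possible maximizers. Appendix A.2 gives the details.

The reduction of polynomial signs to characters at such points is familiar from the theory of fans in real algebra [15].

### 3.3 Finding the Winner Takes $2^{k-1}$ Leaves

Regard $\sigma\in\{\pm1\}^E$ as a tournament. Let $\Sigma_i$ be the set of tournaments in which $i$ beats everyone.

**Proposition 3.3 (Tree Size).** Suppose that, for each leaf of a parity decision tree, the set of inputs reaching it meets at most one of $\Sigma_1,\dots,\Sigma_k$. Then the tree has at least $2^{k-1}$ leaves.

*Proof Sketch.* One answer can eliminate several candidates. On a random tournament, however, the expected number of eliminations is at most the expected number of queries. Appendix A.3 gives the details.

## 4 Single-Head Attention Needs Exactly $2^{k-1}$ Keys for $k$ Convex Classes

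### 4.1 One Softmax per Output

**Theorem 4.1 (Exact Key Complexity).** Let $k\ge2$ and $D\ge1$.

(a) Let $0<\gamma\le1$ and $\epsilon>0$. For every $(k,\gamma)$-instance, some affine head with $2^{k-1}$ keys has error at most $\epsilon$ on the classes. Each of its values is one of the labels.

(b) There is $\epsilon_0(k,D)>0$ such that every head $F$ of degree $D$ with fewer than $2^{k-1}$ keys satisfies
$$\sum_{i=1}^k\operatorname{vol}\{x\in C_i(0):\ \|F(x)-e_i\|_\infty>1/4\}\ge\epsilon_0(k,D).$$

Consequently, $N_D(k,\gamma)=2^{k-1}$ for all sufficiently small $\gamma>0$.

Part (b) uses the notion of approximation in [1, Propositions 3.2 and 3.3], which discards a set of arbitrarily small measure. Extending those results to $k$ boxes with disjoint interiors therefore takes $2^{k-1}$ keys.

*Proof Sketch.*

- **Step 1: Run a knockout tournament.** For (a), use one key for each record of $k-1$ successive matches, and give earlier matches more weight.
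- **Step 2: Pass to a limit.** If (b) fails, Proposition 3.1 gives fewer than $2^{k-1}$ regions, each carrying an analytic map.
- **Step 3: Approach the origin.** All classes meet there, and each analytic map is nearly constant nearby. A region can therefore serve only one class.
- **Step 4: Count leaves.** Propositions 3.2 and 3.3 give a contradiction.

Appendix B.1 gives the details.

### 4.2 Several Softmaxes per Output

A column of $W_O$ with $q$ nonzero entries produces a sum of $q$ heads. So does a layer with $q$ heads.

**Corollary 4.2 (Keys versus Softmaxes).** Let $1\le q\le k$. Every $(k,\gamma)$-instance with $0<\gamma\le1$ is solved by a sum of $q$ affine heads with at most $k\,2^{\lceil k/q\rceil-1}$ keys each. For sufficiently small $\gamma$, there is an instance on which any solving sum of $q$ heads of degree $D$ contains a head with at least $2^{(k-1)/q}$ keys.

Thus polynomially many keys suffice in the worst case exactly when $q=\Omega(k/\log k)$. The matrix $W_O$ only truncates and rescales in [1], but using it to mix columns can save an exponential factor. Appendix B.2 gives the proof.

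## 5 Extension to Classes with a Margin

Theorem 4.1(b) lets the classes come arbitrarily close. We now fix their distance and consider affine heads. Below, $k_0$ is an absolute constant.

**Theorem 5.1 (Dependence on the Margin).** For $k\ge k_0$ and $0<\gamma\le k^{-10}$,
$$\log N_1(k,\gamma)=\Theta\Big(\min\Big\{k,\ \log\frac1\gamma+\sqrt k\,\log\log\frac1\gamma\Big\}\Big),$$
with absolute implied constants. The lower bound holds for scalar labels in $\{0,1\}$.

At inverse-polynomial margin, softmax can therefore do much better than the knockout construction. It can only do so with enormous values.

**Theorem 5.2 (Bounded Values).** In the same range, there is a $(k,\gamma)$-instance with labels in $\{0,1\}$ such that every affine head solving it satisfies
$$N>e^{k/1000}\qquad\text{or}\qquad \max_j\sup_{\|x\|_2\le1}|v_j(x)|\ge\exp\Big(\frac{c}{k^7\gamma}\Big).$$

*Proof Sketch.*

- **Step 1: Find many ties inside one cell.** The scores define a max-affine partition of the cube. If it has few cells, one of them contains a point at which $\Omega(k)$ candidates tie, with room to break the ties.
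- **Step 2: Remove the denominator.** Near that point, the softmax denominator is almost a single exponential. An exponential sum must therefore approximate $\mathbf 1[\max_a y_a>0]$.
- **Step 3: Bound its length.** A Bernstein inequality gives the term $\log\frac1\gamma$, and also Theorem 5.2. A rank argument gives the term $\sqrt k\log\log\frac1\gamma$.
- **Step 4: Match the bound.** Count each candidate's losses, apply a polynomial of degree $O(\sqrt k)$, and sample the Fourier expansion.

Appendix C gives the details.

## 6 Concluding Remarks

The linear cost of value reassignment in [1] depends on the regions being separated by one maximum of affine functions. If they are only separated in pairs, the worst-case cost is exactly $2^{k-1}$.

**Limitations.**

- The hard classes live in dimension $\binom k2$ and do not fill the cube.
- The constant $\epsilon_0(k,D)$ comes from compactness and is not explicit.
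- The lower bounds of Section 5 concern affine heads. We have not optimized the exponent 10.

**Implications and Future Work.** Two questions remain open here. What is the key complexity in a fixed input dimension? Does Theorem 5.1 hold for the quadratic scores of general self-attention?

---

# Appendix

## A Proofs of Results in Section 3

### A.1 Proof of Proposition 3.1

We begin with a compactness lemma. The use of finite generation to control analytic families is classical; see [16].

**Lemma A.1.** Let $A_\nu=\sum_{j=1}^N w_{j,\nu}e^{r_{j,\nu}}\not\equiv0$, where $w_{j,\nu}$ and $r_{j,\nu}$ are real polynomials of degree at most $D$ and the $r_{j,\nu}$ have bounded coefficients. There are $\kappa_\nu>0$ such that a subsequence of $A_\nu/\kappa_\nu$ converges, locally uniformly on $\mathbb C^m$, to a nonzero entire function.

*Proof.* Treat the coefficients of all the polynomials as variables $\theta$, and write $A(\theta,x)$ for the sum. Let $\mathcal R$ be the real algebra generated by the coordinates of $\theta$ and $x$ and by the functions $e^{r_j(\theta,x)}$. It is finitely generated, hence Noetherian, and it is closed under differentiation in $x$.

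The ideal generated by all $x$-derivatives of $A$ is therefore generated by those of order at most some $T$. Let $U$ be the vector of these derivatives, including $A$ itself. Then $\partial_{x_l}U=M_lU$ for matrices $M_l$ with entries in $\mathcal R$.

After multiplying each $A_\nu$ by a positive constant, we may assume that the parameters $\theta_\nu$ are bounded. Grönwall's inequality along the segment from $0$ to $x\in\mathbb C^m$ gives
$$\|U(\theta_\nu,x)\|\le C_R\|U(\theta_\nu,0)\|\qquad(\|x\|\le R),$$
with $C_R$ independent of $\nu$. Since $A_\nu\not\equiv0$, the number $\kappa_\nu=\|U(\theta_\nu,0)\|$ is positive. Montel's theorem gives a convergent subsequence of $A_\nu/\kappa_\nu$. The derivatives of the limit at $0$, up to order $T$, form a unit vector, so the limit is nonzero. ∎

*Proof of Proposition 3.1.* We pass to subsequences finitely many times without renaming them.

**Grouping the keys.** For each pair $j,l$, we may assume that the norm of the nonconstant part of $s_{j,\nu}-s_{l,\nu}$ either stays bounded or tends to infinity. Boundedness is an equivalence relation. Call its classes $J_1,\dots,J_{N'}$. Let $u_{a,\nu}$ be a score in $J_a$ with the largest constant term.

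The functions
$$B_{a,\nu}=\sum_{j\in J_a}e^{s_{j,\nu}-u_{a,\nu}}$$
have exponents with bounded nonconstant parts and nonpositive constant terms. We may thus assume that they converge to an analytic function $B_a\ge1$ on $\mathbb R^m$.

Treat each output coordinate separately. Absorb the constant terms of the exponents into the values and apply Lemma A.1. This gives
$$\sum_{j\in J_a}v_{j,\nu}e^{s_{j,\nu}-u_{a,\nu}}=\kappa_{a,\nu}A_{a,\nu},\qquad A_{a,\nu}\to A_a\not\equiv0,\qquad \kappa_{a,\nu}\to\kappa_a\in[0,\infty].$$
If the left side vanishes identically along a subsequence, omit it from the numerator instead. Define this coordinate of $G_a$ to be $\kappa_aA_a/B_a$. If the term was omitted or $\kappa_a=\infty$, define it to be zero.

**The exceptional set.** For $a\ne b$, consider the polynomials
$$u_{a,\nu}-u_{b,\nu},\qquad u_{a,\nu}-u_{b,\nu}+\log\kappa_{a,\nu},\qquad u_{a,\nu}-u_{b,\nu}+\log\frac{\kappa_{a,\nu}}{\kappa_{b,\nu}},$$
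whenever they are defined. Their norms tend to infinity. We may assume that each, divided by its norm, converges to a nonzero polynomial. This proves property 1.

Discard the real zeros of all these limits and of all the $A_a$. They form a null set. At every remaining point, each displayed polynomial tends to $+\infty$ or $-\infty$.

**The limit.** Fix a remaining point $x$. Exactly one index $a$ satisfies $u_{a,\nu}(x)-u_{b,\nu}(x)\to+\infty$ for all $b\ne a$. For this $a$,
$$F_\nu(x)=\frac{\sum_b T_{b,\nu}}{B_a(x)+o(1)},\qquad T_{b,\nu}=\kappa_{b,\nu}A_{b,\nu}(x)e^{u_{b,\nu}(x)-u_{a,\nu}(x)}.$$
The ratio of any two of the $|T_{b,\nu}|$ tends to $0$ or $\infty$, so one term dominates the sum. If $F_\nu(x)$ is bounded, every term is therefore bounded.

For $b\ne a$, the quantity $|T_{b,\nu}|$ tends to $0$ or $\infty$, and hence to $0$. If the term $T_{a,\nu}$ is present, its boundedness gives $\kappa_a<\infty$. Thus $F_\nu(x)\to G_a(x)$. ∎

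### A.2 Proof of Proposition 3.2

Write $u_a(\sigma t)=\sum_\alpha z_{a,\alpha}\sigma^\alpha$, with one term for each monomial $x^\alpha$. The difference $u_a(\sigma t)-u_b(\sigma t)$ has the sign of its dominant term. In particular, there are no ties.

We show by induction that the maximizer within any nonempty $J\subseteq[N]$ is computed by a tree with at most $|J|$ leaves. This is clear if $|J|=1$. Otherwise, choose $a_+,a_-\in J$ and $\alpha$ to maximize
$$w=z_{a_+,\alpha}-z_{a_-,\alpha}>0.$$
Let $J_+$ and $J_-$ consist of those $a\in J$ for which $z_{a,\alpha}$ is strictly above, respectively strictly below, the midpoint of $z_{a_+,\alpha}$ and $z_{a_-,\alpha}$. These sets are nonempty and disjoint.

In a difference of two scores from $J$, every term has size at most $w$. Every nondominant term therefore has size less than $w/2$. If $a\in J\setminus J_+$, then $z_{a_+,\alpha}-z_{a,\alpha}\ge w/2$, so this term is dominant. Hence $a_+$ beats $a$ whenever $\sigma^\alpha=1$.

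Thus the maximizer lies in $J_+$ when $\sigma^\alpha=1$. Symmetrically, it lies in $J_-$ when $\sigma^\alpha=-1$. Query the parity $\sigma^\alpha$ and attach the trees for $J_+$ and $J_-$. ∎

### A.3 Proof of Proposition 3.3

Remove every query whose answer is determined by earlier answers. This does not increase the number of leaves. Identify parities with vectors in $\mathbb F_2^E$. At a node of depth $h$, the earlier queries now span a space $V$ of dimension $h$.

Let $E_i$ be the set of edges at $i$, and let $V_i=V\cap\mathbb F_2^{E_i}$. We claim that
$$\sum_{i=1}^k\dim V_i\le2\dim V.\tag{A.1}$$
To see this, order the edges. The dimension of a subspace equals the number of edges that occur as the first nonzero position of one of its vectors. Each such edge for $V_i$ is one for $V$, and it lies in $E_i$. Every edge lies in exactly two of the sets $E_i$, which proves (A.1).

Call $i$ *alive* at a node if some input in $\Sigma_i$ reaches that node. The answers so far prescribe the values of the parities in $V$. Membership in $\Sigma_i$ prescribes those in $\mathbb F_2^{E_i}$. Thus $i$ is alive exactly when the two prescriptions agree on $V_i$.

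Run the tree on a uniformly random input, so that each answer is a fresh fair bit. A query increases $\dim V_i$ by at most one. If it does not increase it, the status of $i$ is unchanged. If it does, and $i$ is alive, exactly one of the two answers eliminates $i$. Evaluating at the leaf reached, we obtain
$$\Pr[i\text{ is eliminated}]\le\tfrac12\,\mathbb E\dim V_i.$$

At every leaf, at least $k-1$ candidates have been eliminated. Summing over $i$ and using (A.1) gives $\mathbb Eh\ge k-1$. A leaf of depth $h$ is reached with probability $2^{-h}$. By Jensen's inequality, the number of leaves is
$$\mathbb E\,2^h\ge2^{\mathbb Eh}\ge2^{k-1}.\qquad∎$$

## B Proofs of Results in Section 4

For any $(k,\gamma)$-instance, the separation theorem gives affine functions $\xi_{ij}=-\xi_{ji}$ with
$$|\xi_{ij}|\le1\ \text{ on the unit ball},\qquad \xi_{ij}\ge\gamma/4\ \text{ on }C_i.\tag{B.1}$$
Indeed, take half the signed distance to the middle hyperplane of a separating slab of width $\gamma$.

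### B.1 Proof of Theorem 4.1

**Part (a).** Start with candidate 1 as champion. In round $t=2,\dots,k$, the champion meets candidate $t$, and one of them becomes the new champion. There are $2^{k-1}$ possible records.

Put $\eta=\gamma/16$. For a record with winner $w_t$ and loser $l_t$ in round $t$, create a key with score
$$R\sum_{t=2}^k\eta^t\,\xi_{w_tl_t}(x).$$
Its value is the label of its final champion.

Let $x\in C_i$, and consider a record whose final champion is not $i$. Then $i$ loses in some round $t$. Reverse that result, keep the earlier rounds, and complete the later rounds arbitrarily. By (B.1), the score increases by at least
$$R\Big(\frac{\gamma\eta^t}{2}-2\sum_{u>t}\eta^u\Big)\ge\frac{R\gamma\eta^t}{4}\ge\frac{R\gamma\eta^k}{4}.$$
The records with a wrong champion therefore have total softmax weight at most $2^{k-1}e^{-R\gamma\eta^k/4}$. This is at most $\epsilon$ for large $R$.

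**Part (b).** Suppose the claim fails. Then there are heads $F_\nu$, with a common number $N<2^{k-1}$ of keys, whose exceptional sets have total volume at most $2^{-\nu}$. By the Borel–Cantelli lemma, almost every $x\in C_i(0)$ satisfies
$$\|F_\nu(x)-e_i\|_\infty\le1/4\quad\text{for all large }\nu.\tag{B.2}$$

Apply Proposition 3.1. Choose $t\in(0,1)^E$ such that:

1. every $p_{ab}$ is dominated at $t$;
2. $\|G_a(\sigma t)-G_a(0)\|_\infty<1/8$ for all $a$ and $\sigma$;
3. no point $\sigma t$ lies in the null sets excluded by Proposition 3.1 or (B.2).

Such a $t$ exists. Number the edges $1,\dots,|E|$ and put $t_e=\tau^{(D+1)^e}$. Distinct monomials of degree at most $D$ become distinct powers of $\tau$, so conditions 1 and 2 hold for small $\tau$. Both conditions are open, and a generic perturbation also gives condition 3.

Fix a large $\nu$. Each $u_{a,\nu}-u_{b,\nu}$ is then dominated at $t$ and has the same sign as $p_{ab}$ at every point $\sigma t$. By Proposition 3.2, a parity decision tree with at most $N$ leaves computes the index $a$ that Proposition 3.1 assigns to $\sigma t$.

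Suppose $\sigma\in\Sigma_i$ reaches a leaf with index $a$. Then $\sigma t\in C_i(0)$. By (B.2) and Proposition 3.1, $\|G_a(\sigma t)-e_i\|_\infty\le1/4$. Hence
$$\|G_a(0)-e_i\|_\infty<3/8.$$
For a given $a$, this holds for at most one $i$. Proposition 3.3 now gives $N\ge2^{k-1}$, a contradiction.

Finally, the volume of $C_i(0)\setminus C_i(k\gamma)$ tends to zero with $\gamma$. Part (b) therefore shows that the instance $k^{-1}C_i(k\gamma)$, with labels $e_i$, needs $2^{k-1}$ keys for all small $\gamma$. ∎

### B.2 Proof of Corollary 4.2

**Lower bound.** A sum of $q$ heads with at most $N$ keys each is one head of the same degree with at most $N^q$ keys. Index the new keys by tuples, and add both the scores and the values; this is the product expansion recorded in [9]. Theorem 4.1 gives $N^q\ge2^{k-1}$.

**Upper bound.** Divide the classes into $q$ groups of size at most $\lceil k/q\rceil$. For a group of size $g$, form the $2^{g-1}$ knockout records as above. For each record, with final champion $w$, keep its key with value $f_w$. For each $l$ outside the group, add a copy with value $0$ and additional score $R\eta^{g+1}\xi_{lw}(x)$. This uses at most $k2^{g-1}$ keys.

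Let $x\in C_i$. If $i$ belongs to the group, the argument for part (a) shows that every key with a different champion is beaten by a fixed positive multiple of $R$. So is every zero-valued copy with champion $i$, since $\xi_{li}\le-\gamma/4$. If $i$ is outside the group, every original key is beaten in the same way by its copy with $l=i$.

As $R\to\infty$, the head thus tends uniformly to $f_i$ in the first case and to $0$ in the second. Sum over the groups. ∎

## C Proofs of Results in Section 5

Until Appendix C.4, let $k$ be large and $\gamma\le k^{-10}$. Split $[k]=A_0\sqcup A_1$ with $|A_0|,|A_1|\ge k/3$. Give $C_i(k\gamma)$ the label $b$ when $i\in A_b$. We work on $Q$, since rescaling by $1/k$ preserves affine heads.

### C.1 Localization Inside One Cell

**Lemma C.1 (Many Ties).** Let $K\subseteq Q$ be a compact convex set occupying at least a $1/N$ fraction of $Q$, where $N\le e^{k/1000}$. There is $S\subseteq[k]$, with $|S\cap A_b|\ge k/30$ for $b=0,1$, such that every assignment of values in $[-k^{-4},k^{-4}]$ to the edges meeting $S$ extends to a point of $K$.

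*Proof.* All volumes are normalized so that the ambient cube has volume one.

**Removing thin directions.** If all chords of a convex set in some coordinate direction have length less than 1, projecting along that direction at least doubles its volume. Starting from $K$, make such projections for as long as possible. This deletes a set $B$ of at most $\log_2N$ coordinates.

Let $K'$ be the final projection and $M=|E\setminus B|$. It has volume at least $1/N$ and contains a unit segment in every coordinate direction. Averaging these segments shows that it contains a box $p+[-\frac1{2M},\frac1{2M}]^M$. Put
$$K''=(1-1/M)K'+p/M.$$
This set has volume at least $1/(4N)$. Since $1/(2M^2)\ge k^{-4}$, convexity gives
$$K''+[-k^{-4},k^{-4}]^M\subseteq K'.\tag{C.1}$$

**Creating the ties.** Choose $x\in[-1,1]^{E\setminus B}$ and $\sigma,\sigma',\tau,\tau'\in\{\pm1\}^k$ independently and uniformly. Define $x^{\sigma,\tau}_{ij}=\sigma_i\tau_jx_{ij}$ for $i<j$. This point is again uniform in the cube.

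For fixed $x$, let $P(x)$ be the probability that $x^{\sigma,\tau}\in K''$. Two applications of Cauchy–Schwarz show that all four points
$$x^{\sigma,\tau},\quad x^{\sigma',\tau},\quad x^{\sigma,\tau'},\quad x^{\sigma',\tau'}$$
lie in $K''$ with probability at least $P(x)^4$. By Jensen's inequality, the overall probability is at least $(4N)^{-4}\ge e^{-k/250}/256$.

Let $S_0=\{i:\sigma_i\ne\sigma'_i\text{ and }\tau_i\ne\tau'_i\}$. Each $|S_0\cap A_b|$ is binomial with mean at least $k/12$. By Chernoff's bound, both are at least $k/24$, except with probability $2e^{-k/96}$. For large $k$, some outcome therefore has both this property and the preceding one.

The average of the four points lies in $K''$. Its coordinates are
$$\frac{\sigma_i+\sigma_i'}2\cdot\frac{\tau_j+\tau_j'}2\cdot x_{ij},$$
so it vanishes on all retained edges meeting $S_0$. Obtain $S$ from $S_0$ by removing the endpoints of the edges in $B$. This removes at most $2\log_2N<0.003k$ vertices, so $|S\cap A_b|\ge k/30$. No edge meeting $S$ was deleted. Apply (C.1), and lift from $K'$ to $K$. ∎

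Set
$$\ell=4\lfloor k/120\rfloor,\qquad \delta=k^7\gamma.$$
Call $y\in[-1,1]^\ell$ *separated* if the largest of $0,y_1,\dots,y_\ell$ exceeds all the others by at least $\delta$.

**Lemma C.2 (Removing the Denominator).** Suppose an affine head with $N\le e^{k/1000}$ keys solves the instance. There are affine functions $w_j,r_j$ on $\mathbb R^\ell$ such that $H=\sum_{j=1}^Nw_je^{r_j}$ satisfies
$$\big|H(y)-\mathbf 1[\max_a y_a>0]\big|\le0.26\quad\text{for all separated }y.\tag{C.2}$$
Moreover, $r_j\le0$ and $|w_j|\le\max_Q|v_j|$ on $[-k,k]^\ell$.

*Proof.* Some score $s_*$ is maximal on a convex set $K$ occupying at least a $1/N$ fraction of $Q$. Apply Lemma C.1. Choose $i_0\in S\cap A_0$ and distinct $i_1,\dots,i_\ell\in S\cap A_1$. With $y_0=0$, prescribe
$$x_{i_ai_b}=k^{-6}(y_a-y_b),\qquad x_{i_al}=k^{-4}\quad(l\notin\{i_0,\dots,i_\ell\}).\tag{C.3}$$

The simplex with vertices $-k\mathbf 1$ and $-k\mathbf 1+2k\ell e_a$, for $a\in[\ell]$, contains $[-k,k]^\ell$. At its vertices, all numbers in (C.3) have absolute value at most $k^{-4}$. Extend each vertex assignment to a point of $K$ and interpolate. This gives an affine map $\phi$ that satisfies (C.3) and sends $[-k,k]^\ell$ into $K$. If $y$ is separated with largest entry $y_a$, then $\phi(y)\in C_{i_a}(k\gamma)$.

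Put $r_j=(s_j-s_*)\circ\phi$ and $Z=\sum_je^{r_j}$. Then $r_j\le0$ on $[-k,k]^\ell$, and $Z(0)\ge1$. Since $r_j$ is affine,
$$(1+1/k)\,r_j(0)\le r_j(y)\le(1-1/k)\,r_j(0)\qquad(y\in[-1,1]^\ell).$$
The power mean inequality now gives
$$N^{-1/k}Z(0)^{1+1/k}\le Z(y)\le N^{1/k}Z(0)^{1-1/k}.$$
Hence $e^{-0.001}\le Z(y)/Z(0)\le e^{0.001}$.

Set $w_j=(v_j\circ\phi)/Z(0)$, so that $H=(F\circ\phi)\,Z/Z(0)$. At separated points, $|F\circ\phi|\le5/4$, and therefore $|H-F\circ\phi|<0.01$. This proves (C.2). ∎

### C.2 Two Lower Bounds for Exponential Sums

We use the inequality of Borwein and Erdélyi [17]. If $g(t)=a_0+\sum_{j=1}^n a_je^{\lambda_jt}$ with real $a_j$ and $\lambda_j$, then
$$|g'(t)|\le\frac{2n-1}{1-|t|}\max_{[-1,1]}|g|\qquad(|t|<1).$$
The inequality passes to limits in $C^1[-1,1]$.

**Lemma C.3 (One Step).** Let $g$ be a $C^1[-1,1]$ limit of sums of this form. If $|g(t)-\mathbf 1[t>0]|\le0.3$ for $\delta\le|t|\le1$, then $n\ge1/(40\delta)$.

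*Proof.* Suppose $n<1/(40\delta)$, and let $A=\max_{[-1,1]}|g|$. On $[-\delta,\delta]$, we have $|g'|\le4nA\le A/(10\delta)$. Thus $A\le1.3+A/10$, so $A<1.5$. But then
$$0.4\le g(\delta)-g(-\delta)\le A/5<0.3,$$
a contradiction. ∎

For the second bound, let $\mathrm{OR}:\{\pm1\}^h\to\{0,1\}$ equal 1 when some entry is $+1$. Nisan and Szegedy [18] prove that every polynomial approximating it within $1/3$ has degree at least $c\sqrt h$. By linear programming duality, there are $\Delta\ge c\sqrt h$ and $\psi:\{\pm1\}^h\to\mathbb R$ such that
$$\sum_z|\psi(z)|=1,\qquad \sum_z\psi(z)\mathrm{OR}(z)\ge\frac13,\qquad \sum_z\psi(z)\prod_{j\in T}z_j=0\quad(|T|<\Delta).\tag{C.4}$$

The next proof adapts Sherstov's pattern matrix method [19], which reproves and extends Razborov's disjointness bound [20]. A discrete Hilbert kernel supplies the logarithm in the base.

**Lemma C.4 (Many Steps).** If $H=\sum_{j=1}^Nw_je^{r_j}$, with $w_j$ and $r_j$ affine, satisfies (C.2), then $N\ge(\log\frac1\gamma)^{c\sqrt k}$.

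*Proof.* Put $h=\ell/4$ and $L=\lfloor1/(16\ell\delta)\rfloor$. Since $16\ell\le k$ and $\gamma\le k^{-10}$, we have $2L\ge\gamma^{-1/5}$. For $t\in\mathbb Z_{2L}$, define
$$\theta_t=\frac{\pi(t+1/2)}L,\qquad g(t)=\operatorname{sign}\sin\theta_t.$$

**A matrix of low rank.** Write $a,b\in\mathbb Z_{2L}$ as $a=a'+La''$ and $b=b'+Lb''$, where $0\le a',b'<L$ and $a'',b''\in\{0,1\}$. For $u,v\in\{0,1\}$, set
$$Y_{uv}(a,b)=(-1)^{u+v}\big(a'-b'+\tfrac12\big)-L\,\mathbf 1[a''\ne u]-L\,\mathbf 1[b''\ne v].$$
These four numbers lie in $\mathbb Z+\frac12$ and have absolute value at most $3L$. The one with $(u,v)=(a'',b'')$ has sign $g(a-b)$. The other three are negative.

Now let $a,b\in\Gamma=\mathbb Z_{2L}^h$. Apply the construction in each coordinate to obtain $Y_1,\dots,Y_\ell$, and put
$$y_l(a,b)=\frac{Y_l}{4L}+l\delta.$$
Since $\ell\delta\le1/(16L)$, each $y_l$ lies in $[-1,1]$ and has the sign of $Y_l$. The numbers $0,y_1,\dots,y_\ell$ are also pairwise at least $\delta$ apart. By (C.2), the matrix $\mathbf H_{ab}=H(y(a,b))$ is within $0.26$, entry by entry, of
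$$\mathrm{OR}\big(g(a_1-b_1),\dots,g(a_h-b_h)\big).$$

The vector $y(a,b)$ is a function of $a$ plus a function of $b$. Each term $w_je^{r_j}$ therefore contributes rank at most two, and $\operatorname{rank}\mathbf H\le2N$.

**The kernel.** Let $\lambda(t)=1/(\Lambda|\sin\theta_t|)$, where $\Lambda$ makes $\lambda$ a probability distribution on $\mathbb Z_{2L}$. Then
$$\Lambda\ge2\sum_{t=0}^{L-1}\frac{L}{\pi(t+1/2)}\ge\frac{2L}\pi\log(2L).$$

Write $\widehat f(\omega)=\sum_tf(t)e^{i\pi\omega t/L}$. A shift by $L$ preserves $\lambda$ and negates $g$. Hence $\widehat\lambda$ vanishes at odd frequencies, and $\widehat{g\lambda}$ vanishes at even ones. For odd $0<\omega<2L$, the symmetry $\theta\mapsto-\theta$ gives
$$|\widehat{g\lambda}(\omega)|=\frac1\Lambda\Big|\sum_t\frac{\sin\omega\theta_t}{\sin\theta_t}\Big|=\frac{2L}\Lambda\le\beta:=\frac\pi{\log(2L)}.$$
For the second equality, expand the quotient as the sum of $e^{ir\theta_t}$ over even $r$ with $|r|<\omega$. Only $r=0$ survives summation over $t$. For large $k$, we have $\beta\le(\log\frac1\gamma)^{-1/2}<1$.

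**The dual matrix.** On $\Gamma$, define
$$\Psi(t)=2^h\psi\big(g(t_1),\dots,g(t_h)\big)\prod_j\lambda(t_j).$$
Under $\lambda$, the sign $g$ is uniform. Thus (C.4) gives $\sum_t|\Psi(t)|=1$ and
$$\sum_{a,b}\Psi(a-b)\mathbf H_{ab}\ge\big(\tfrac13-0.26\big)|\Gamma|.\tag{C.5}$$

By (C.4), we can write $2^h\psi(z)=\sum_{|T|\ge\Delta}\psi_T\prod_{j\in T}z_j$ with $|\psi_T|\le1$. In $\widehat\Psi(\omega)$, only the set $T=\{j:\omega_j\text{ is odd}\}$ can contribute. Hence $|\widehat\Psi(\omega)|\le\beta^\Delta$, and the convolution matrix $(\Psi(a-b))_{a,b}$ has operator norm at most $\beta^\Delta$.

The trace norm of $\mathbf H$ is at most $\sqrt{2N}$ times its Frobenius norm, and hence at most $1.26\sqrt{2N}\,|\Gamma|$. Comparing with (C.5) gives $N\ge c\beta^{-2\Delta}$. Since $\Delta\ge c\sqrt k$, the lemma follows. ∎

### C.3 Proof of the Lower Bound in Theorem 5.1, and of Theorem 5.2

If $N>e^{k/1000}$, both conclusions hold. Otherwise, take $H$ from Lemma C.2 and put
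$$g(t)=H(t,-1,\dots,-1).$$
This function is within $0.26$ of $\mathbf 1[t>0]$ for $\delta\le|t|\le1$.

**Theorem 5.1.** Since $te^{\lambda t}$ is a limit of difference quotients in $\lambda$, the function $g$ is a $C^1$ limit of sums of $2N$ exponentials. Lemma C.3 gives
$$N\ge\frac1{80k^7\gamma}\ge\frac{\gamma^{-3/10}}{80}.$$
Combining this with Lemma C.4 yields
$$\log N\ge c\Big(\log\frac1\gamma+\sqrt k\log\log\frac1\gamma\Big).$$

**Theorem 5.2.** Suppose $|v_j|\le V$ on $Q$ for all $j$, with $V\ge1$. Along our line, $r_j\le0$ and $|w_j|\le V$ for real $|t|\le k$. Both functions are real and affine. Hence $\operatorname{Re}r_j\le0$ and $|w_j|\le V$ also for complex $|t|\le k$, and $|g|\le NV$ on that disc.

By Cauchy's estimate, the Taylor polynomial of $g$ of degree $n=\lceil\log_2(25NV)\rceil$ has error at most $NV2^{-n}\le0.04$ on $[-1,1]$. Substituting $(e^{\tau t}-1)/\tau$ for $t$ and letting $\tau\to0$ shows that Lemma C.3 applies to this polynomial. Therefore
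$$\lceil\log_2(25NV)\rceil\ge\frac1{40k^7\gamma}.$$
The right side is at least $k^3/40$, while $\log N\le k/1000$. It follows that $\log V\ge c/(k^7\gamma)$. ∎

### C.4 Proof of the Upper Bound in Theorem 5.1

Theorem 4.1(a) gives $N_1(k,\gamma)\le2^{k-1}$. It remains to show that
$$N_1(k,\gamma)\le\gamma^{-1}\big(\log(k/\gamma)\big)^{C\sqrt k}.\tag{C.6}$$
Take any instance, and regard the functions in (B.1) as a point $\xi=\xi(x)\in Q$.

**Step 1: Count losses.** Let $\chi$ be the Fejér mean of order $J$ of the square wave $\operatorname{sign}\sin(\pi t/2)$. It is odd and bounded by 1. The absolute values of its Fourier coefficients sum to $O(\log J)$, and
$$|\chi(t)-\operatorname{sign}t|\le\frac C{J|t|}\qquad(0<|t|\le1).$$
Choose $J=O(k/\gamma)$ so that this error is at most $10^{-4}/k$ when $\gamma/4\le|t|\le1$. Define
$$\mathcal L_i(\xi)=\frac12\sum_{j\ne i}\big(1-\chi(\xi_{ij})\big)\in[0,k].$$

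Let $x\in C_w$. Then $\mathcal L_w\le10^{-4}$. Among any $t$ other candidates, each pair contributes 1 to the total loss, and each candidate loses at least $1/2$ to $w$. Their total loss is thus at least $t^2/2$. Consequently, the $t$-th smallest of the $\mathcal L_i$ with $i\ne w$ is at least $t/2$.

**Step 2: Isolate the winner.** Put $b=\lceil4\sqrt k\rceil$, and define a polynomial $p$ of degree $2(b-1)$ by
$$p(\sin^2\theta)=\Big(\frac{\sin b\theta}{b\sin\theta}\Big)^4.$$
We have $p(0)=1$ and $0\le p(u)\le\min\{1,b^{-4}u^{-2}\}$ on $(0,1]$. Markov's inequality gives $|p'|\le8b^2\le200k$ on $[0,1]$.

Set $P_i=p(\mathcal L_i/k)$. For $x\in C_w$,
$$|P_w-1|+\sum_{i\ne w}|P_i|\le0.02+\frac{4k^2}{b^4}\sum_{t\ge1}t^{-2}<0.05.\tag{C.7}$$

**Step 3: Sample the Fourier expansion.** This step is the sampling argument of Maurey and Barron [21]. Since $p$ is bounded by 1 on $[0,1]$, the absolute values of its coefficients sum to at most $C^b$. The Fourier $\ell_1$ norm is submultiplicative. Hence $P_i$ has Fourier $\ell_1$ norm at most
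$$W=(C\log J)^{2b},$$
and all its frequencies satisfy $\|\omega\|_1\le\Omega:=\pi bJ$. We can therefore write
$$P_i(\xi)=W_i\,\mathbb E\cos(\langle\omega,\xi\rangle+\vartheta),\qquad 0\le W_i\le W,$$
for some distribution of $(\omega,\vartheta)$.

Both $P_i$ and every empirical version of this expectation are $W\Omega$-Lipschitz in $\|\cdot\|_\infty$. Apply Hoeffding's inequality on a grid in $Q$ of mesh $c/(kW\Omega)$. It shows that some sample of size
$$T=O\big(k^4W^2\log(kW\Omega)\big)$$
approximates $P_i$ uniformly on $Q$ within $1/(20k)$.

Next, replace each sampled cosine by its Taylor polynomial in $u=\langle\omega,\xi\rangle\in[-\Omega,\Omega]$. Degree $n=O(\Omega+\log(kW))$ gives error at most $1/(20kW)$ for each cosine. Call the resulting polynomials $\widetilde P_i$. By (C.7), the function
$$P=\sum_if_i\widetilde P_i$$
is within $0.15$ of $f_w$ on $C_w$. It is a sum of at most $kT$ polynomials of degree at most $n$, each in a single affine function $u$ of $x$.

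**Step 4: Realize the sum by one softmax.** We use the divided-difference device familiar from [22]. Replace each $u$ by $(e^{\tau u}-1)/\tau$ and expand. The result is a sum
$$P_\tau(x)=\sum_{j=1}^Na_je^{s_j(x)},\qquad N\le kT(n+1),$$
with affine $s_j$. As $\tau\to0$, we have $P_\tau\to P$ and every $s_j\to0$, uniformly on the unit ball.

The head with scores $s_j$ and constant values $Na_j$ equals
$$P_\tau(x)\,\frac N{\sum_je^{s_j(x)}},$$
which also tends uniformly to $P$. For small $\tau$ it solves the instance. Substituting the values of $T$ and $n$ gives (C.6). Since $\gamma\le k^{-10}$, this proves the upper bound in Theorem 5.1. ∎
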